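# Rate comparison of two semi-proximal generalized alternating direction methods of multipliers

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized alternating direction method of multipliers (ADMM) with relaxation factor $\rho\in(0,2)$ has two semi-proximal versions. The first, regarded as the natural one, centres the proximal terms at the relaxed point. The second centres them at the previous iterate. Both converge, and we ask which is faster. For polyhedral problems, near a strictly complementary KKT point, we prove that the local linear rate of the second version is never worse than that of the first with the same parameters. For fixed $\rho\ne1$, its largest possible advantage there grows like $\log^2\ell$, where $\ell$ is the total rank of the proximal operators. When these problems become sufficiently ill-conditioned relative to $\ell$, the sharp limiting bound is $1/\min\{\rho,2-\rho\}$. For general convex problems with an error bound, the second version has the same worst-case rate as the first if the KKT point is unique, and the same rate to leading order otherwise. On quadratic programs with $\rho\ne1$, either version can be faster by an arbitrarily large factor.

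**Keywords:** Convex optimization; Alternating direction method of multipliers; Semi-proximal terms; Linear convergence; Triangular truncation

## 1 Introduction

The model studied here is

$$\min_{x\in\mathcal X,\,y\in\mathcal Y}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=c. \tag{1}$$

The spaces $\mathcal X,\mathcal Y,\mathcal Z$ are Euclidean, $f$ and $g$ are closed proper convex, $A$ and $B$ map linearly into $\mathcal Z$, and $c\in\mathcal Z$. A triple $\omega=(x,y;\lambda)$ is a Karush–Kuhn–Tucker (KKT) point if

$$A^*\lambda\in\partial f(x),\qquad B^*\lambda\in\partial g(y),\qquad Ax+By=c .$$

For $\sigma>0$, put

$$\mathcal L_\sigma(x,y;\lambda)=f(x)+g(y)-\langle\lambda,Ax+By-c\rangle+\tfrac\sigma2\|Ax+By-c\|^2 .$$

The ADMM [1, 2] minimizes $\mathcal L_\sigma$ over one block at a time. Eckstein and Bertsekas [3] introduced a relaxation factor $\rho\in(0,2)$, and Fazel et al. [4] admitted proximal terms with positive semidefinite operators $S$ and $T$. Xiao et al. [5] combined these devices in the scheme

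$$\begin{cases}
x_k=\arg\min_x\ \mathcal L_\sigma(x,\tilde y_k;\tilde\lambda_k)+\frac12\|x-\hat x_k\|_S^2,\\
\lambda_k=\tilde\lambda_k-\sigma(Ax_k+B\tilde y_k-c),\\
y_k=\arg\min_y\ \mathcal L_\sigma(x_k,y;\lambda_k)+\frac12\|y-\hat y_k\|_T^2,\\
\tilde\omega_{k+1}=\tilde\omega_k+\rho(\omega_k-\tilde\omega_k),
\end{cases} \tag{2}$$

with two choices for the proximal centres:

$$\textbf{GADMM: }(\hat x_k,\hat y_k)=(\tilde x_k,\tilde y_k),\qquad \textbf{sPGADM: }(\hat x_k,\hat y_k)=(x_{k-1},y_{k-1}).$$

They considered GADMM more natural and proved its convergence. Lu and Wei [6] proved convergence of sPGADM under the same conditions, and left the effect of $\rho$ on performance for later study. Related results include weak convergence in Hilbert spaces [7], complexity bounds [8], and a linear rate under calmness [9]. To our knowledge, the rates of the two methods have not been compared.

The rate of GADMM follows from existing theory, since it is a relaxed proximal point method [10] and can be lifted to a Douglas–Rachford method in the manner of [11]. An error bound with constant $\gamma$ gives the convergence factor

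$$\sqrt{1-\rho(2-\rho)\gamma^2}, \tag{3}$$

which cannot be improved in general; see [12, 13]. For strictly complementary polyhedral problems, (3) is the exact local factor, with $\gamma$ the sine of a Friedrichs angle [14–16]. Relaxation therefore only slows GADMM down on such problems. This theory does not cover sPGADM, whose local iteration matrix has different eigenvectors and need not be normal.

Let $q_{\rm s}$ and $q_{\rm G}$ be the local convergence factors of sPGADM and GADMM with the same parameters, and put

$$\kappa=\frac{1-q_{\rm s}^2}{1-q_{\rm G}^2}.$$

When both factors are close to one, GADMM needs about $\kappa$ times as many iterations per digit as sPGADM. We prove the following.

- For polyhedral $f,g$ and a strictly complementary KKT point, $\kappa\ge1$ for all admissible $\rho,\sigma,S,T$ (Theorem 4.3).
- In the same setting, fix $\rho\neq1$ and let $\operatorname{rank}S+\operatorname{rank}T\le\ell$. The supremum of $\kappa$ has order $\ln^2(\ell+1)$ (Theorem 4.4). If $\gamma\ln(\ell+1)\to0$, the sharp limiting bound is $1/\min\{\rho,2-\rho\}$ (Theorem 4.5). In particular, relaxation can accelerate sPGADM on linear programs.
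- For general convex problems with an error bound and a unique KKT point, sPGADM also satisfies the bound (3). Without uniqueness this holds with $\gamma^2/(1+4\gamma^2)$ in place of $\gamma^2$ (Theorem 3.2).
- For quadratic programs and any $\rho\ne1$, $\kappa$ can be arbitrarily small or large, already with $\ell=1$ (Theorem 4.6).

Section 2 puts both methods in a common form. Section 3 treats general convex problems, Section 4 compares the local rates, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Basic concepts

We write $\|v\|_D^2=\langle Dv,v\rangle$, and $\operatorname{dist}_D$ for the corresponding distance. Complex inner products are linear in the first argument. The *R-factor* of a sequence $z_k\to z_\infty$ is $\limsup_k\|z_k-z_\infty\|^{1/k}$. Throughout,

$$\rho\in(0,2),\qquad\theta=\rho(2-\rho),\qquad\delta=1-1/\rho .$$

The logarithmic growth of triangular truncation is classical [17–19]. We prove the version needed here by the bisection argument and the Hilbert-type example familiar from that theory.

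**Lemma 2.1** *Let $\ell\ge1$ be an integer.*

(i) *If $0\preceq C\preceq I$ is a Hermitian matrix with $\operatorname{tr}C\le\ell$, then $C^\sharp=(\operatorname{sign}(j-i)C_{ij})_{i,j}$ satisfies $\|C^\sharp\|\le\log_2(4\ell)$.*

(ii) *There is a real $2\ell\times2\ell$ matrix $Y$, with all eigenvalues equal to $1/4$, such that $Y+Y^\top$ is an orthogonal projection of rank $\ell$ and $\|Y\|\ge\ln(\ell+1)/(2\pi)$.*

*Proof* (i) We show by induction on $p\ge0$ that $\operatorname{tr}C\le2^p$ implies $\|C^\sharp\|\le p+1$. For $p=0$, use $\|C^\sharp\|\le\|C\|_F\le\operatorname{tr}C$.

For any partition into two consecutive blocks, $\|C_{12}\|\le\|C-\frac12I\|\le\frac12$. Hence

$$\|C^\sharp\|\le\max\{\|C_{11}^\sharp\|,\|C_{22}^\sharp\|\}+\tfrac12 .$$

Choose an index such that the principal blocks strictly before and strictly after it each have trace at most $\frac12\operatorname{tr}C$. Cutting on both sides of this index gives the induction step. Finally take $p=\lceil\log_2\ell\rceil$.

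(ii) Let $H$ be the $\ell\times\ell$ matrix with entries $H_{jk}=\ell^{-1}\csc\big(\pi(j-k+\frac12)/\ell\big)$. Its rows have unit length, since $\sum_{k=0}^{\ell-1}\csc^2(t+k\pi/\ell)=\ell^2\csc^2(\ell t)$. They are mutually orthogonal, by the identity $\csc a\csc b=(\cot a-\cot b)/\sin(b-a)$ and the $\pi$-periodicity of $\cot$.

Write $H=H_++H_-$, with $H_+$ lower triangular and $H_-$ strictly upper triangular, and set

$$Y=\frac14I+\frac12\begin{pmatrix}0&H_+\\H_-^\top&0\end{pmatrix},\qquad\text{so that}\qquad Y+Y^\top=\frac12\begin{pmatrix}I&H\\H^\top&I\end{pmatrix}.$$

The last matrix is a projection of rank $\ell$. The matrix $(Y-\frac14I)^2$ is strictly lower triangular, so all eigenvalues of $Y$ equal $\frac14$. Testing $H_+$ on the all-ones vector gives

$$2\|Y\|\ge\|H_+\|\ge\frac1\pi\sum_{i=0}^{\ell-1}\frac{1-i/\ell}{i+1/2}\ge\frac1\pi\Big(\sum_{i=0}^{\ell-1}\frac1{i+1/2}-1\Big)\ge\frac1\pi\sum_{i=1}^{\ell}\frac1i\ge\frac{\ln(\ell+1)}\pi .\qquad\square$$

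### 2.2 A common form of the two methods

Let $\Sigma_f\succeq0$ satisfy $\langle u-u',x-x'\rangle\ge\|x-x'\|^2_{\Sigma_f}$ whenever $u\in\partial f(x)$ and $u'\in\partial f(x')$. Let $\Sigma_g$ play the same role for $g$. The conditions of [5, 6] are assumed throughout.

**Assumption A** A KKT point exists, $S,T\succeq0$, $\Sigma_f+S+A^*A\succ0$, and $\Sigma_g+T+B^*B\succ0$.

After multiplying $A,B,c$ by $\sqrt\sigma$ and dividing $\lambda$ by $\sqrt\sigma$, we may take $\sigma=1$.

Let $\mathcal H=\mathcal Z\times\operatorname{ran}S\times\operatorname{ran}T$. For $z=(w,\xi,\eta)\in\mathcal H$, define $\omega(z)=(x,y;\lambda)$ by

$$\begin{aligned}
x&=\arg\min_x\ f(x)+\tfrac12\|Ax-w\|^2+\tfrac12\|S^{1/2}x-\xi\|^2,\qquad\lambda=w-Ax,\\
y&=\arg\min_y\ g(y)+\tfrac12\|Ax+By-c-\lambda\|^2+\tfrac12\|T^{1/2}y-\eta\|^2 .
\end{aligned}$$

By Assumption A, this map is well defined and Lipschitz continuous. Put $M\omega=(\lambda-By+c,\,S^{1/2}x,\,T^{1/2}y)$ and

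$$E(z)=z-M\omega(z)=\big(Ax+By-c,\ \xi-S^{1/2}x,\ \eta-T^{1/2}y\big).$$

With $E(z)=(r,a,b)$, the two optimality conditions read

$$A^*\lambda+S^{1/2}a\in\partial f(x),\qquad B^*(\lambda-r)+T^{1/2}b\in\partial g(y). \tag{4}$$

Consequently $M$ maps the KKT set bijectively onto $\Omega=\{z:E(z)=0\}$.

Let $P$ be the orthogonal projection of $\mathcal H$ onto its last two components, and set

$$\Lambda=\rho(I-P)+P,\qquad\text{so that}\qquad\Lambda^{-1}=\rho^{-1}I+\delta P .$$

For GADMM, the next lemma is a form of the reformulations in [10, 11]. It shows that sPGADM uses the same operator but relaxes only one component.

**Lemma 2.2** *For all $z,z'\in\mathcal H$,*

$$\langle E(z)-E(z'),z-z'\rangle\ge\|E(z)-E(z')\|^2 . \tag{5}$$

*In scheme (2), put $z_k=(\tilde\lambda_k-B\tilde y_k+c,\,S^{1/2}\hat x_k,\,T^{1/2}\hat y_k)$. Then $\omega_k=\omega(z_k)$ and*

$$z_{k+1}=z_k-DE(z_k),\qquad D=\rho I\ \text{ for GADMM},\qquad D=\Lambda\ \text{ for sPGADM}. \tag{6}$$

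*Proof* Let $\Delta$ denote the difference between the quantities at $z$ and at $z'$. By (4) and monotonicity,

$$0\le\langle\Delta r,\Delta\lambda-B\Delta y\rangle+\langle\Delta a,S^{1/2}\Delta x\rangle+\langle\Delta b,T^{1/2}\Delta y\rangle=\langle\Delta E,\Delta z-\Delta E\rangle .$$

This is (5). Completing squares in (2) gives $\omega_k=\omega(z_k)$.

For GADMM, $z_k=M\tilde\omega_k$, so $z_{k+1}=z_k+\rho(M\omega_k-z_k)$. For sPGADM, this formula holds for the first component, while the other two components of $z_{k+1}$ equal those of $M\omega_k$. $\square$

For either method and any $\bar z\in\Omega$, (5) and (6) give

$$\|z_{k+1}-\bar z\|^2_{D^{-1}}\le\|z_k-\bar z\|^2_{D^{-1}}-\|E(z_k)\|^2_{2I-D}. \tag{7}$$

Since $E$ is continuous, $z_k$ converges to a point of $\Omega$.

We state rates for $z_k$. The R-factor of $\omega_k=\omega(z_k)$ is never larger. The two R-factors agree whenever that of $z_k$ exceeds $|1-\rho|$, because $z_{k+1}=(I-D)z_k+DM\omega_k$.

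### 2.3 A family of test problems

Let $S$ be an orthogonal projection on $\mathbb R^n$, let $Q\succeq0$, and let $L$ be an invertible $n\times n$ matrix. With $T=0$, consider

$$\min_{x\in\mathbb R^n,\ y\in\ker S}\ \tfrac12\langle Qx,x\rangle\quad\text{s.t.}\quad(I-S)x-y=0,\quad Lx=0, \tag{8}$$

where $\mathcal Z=\ker S\times\mathbb R^n$. Assumption A holds, and the origin is the only KKT point.

Identify $z=((w_1,w_2),\xi,0)$ isometrically with $(p,w_2)\in\mathbb R^{2n}$, where $p=w_1+\xi$. The $x$-step gives $p-x=Qx-L^\top(w_2-Lx)$. The $y$-step gives $(I-S)x-y=w_1-(I-S)x$. Thus $E(z)=(p-x,Lx)$, and

$$E=F(I+F)^{-1},\qquad F=\begin{pmatrix}Q&-L^\top\\L&0\end{pmatrix},\qquad\Lambda=\begin{pmatrix}\Lambda_1&0\\0&\rho I\end{pmatrix},\qquad\Lambda_1=S+\rho(I-S). \tag{9}$$

## 3 Linear convergence

In this section $f$ and $g$ are general.

**Assumption B** There is $\gamma\in(0,1]$ such that $\|E(z)\|\ge\gamma\operatorname{dist}(z,\Omega)$ for all $z$ near the limit of $\{z_k\}$.

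This holds if the KKT mapping is metrically subregular at the limit. Indeed, by (4) the KKT residual of $\omega(z)$ is $O(\|E(z)\|)$, and $z=M\omega(z)+E(z)$.

For GADMM, (7) immediately gives the factor (3). For sPGADM, the same argument gives only $\sqrt{1-\min\{\rho,2-\rho\}\gamma^2}$. We recover the loss by combining the distance with the residual. For $\varepsilon\in(0,1)$, define

$$V(u,d)=\|d\|_\Lambda^2-2\varepsilon\|d\|^2+\varepsilon\|u\|^2_{\Lambda^{-1}} .$$

**Lemma 3.1** *Let $\Theta=2I-\Lambda$, $u,d,e\in\mathcal H$, and $v=u-\Lambda d$. Then*

$$\begin{aligned}
(1-\varepsilon)V(u,d)-V(v,e)={}&\|e-(1-\varepsilon)d-\varepsilon\Theta^{-1}v\|_\Theta^2\\
&+2(1-\varepsilon)\big[\langle d-e,\Lambda d\rangle-\|d-e\|^2\big]\\
&+2\varepsilon\big[\langle e,v\rangle-\varepsilon\|v\|^2_{(\Lambda\Theta)^{-1}}\big].
\end{aligned} \tag{10}$$

*Proof* Substitute $u=v+\Lambda d$ and expand, using $\Lambda^{-1}+\Theta^{-1}=2(\Lambda\Theta)^{-1}$. Each side equals

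$$(1-\varepsilon)\langle(\Lambda-\varepsilon\Theta)d,d\rangle+2\varepsilon(1-\varepsilon)\langle d,v\rangle-\varepsilon^2\|v\|^2_{\Lambda^{-1}}+\langle(2\varepsilon I-\Lambda)e,e\rangle .\qquad\square$$

For a sequence generated by sPGADM, put $d_k=E(z_k)$ and

$$\psi_k=\|d_k\|_\Lambda^2-2\varepsilon\|d_k\|^2+\varepsilon\operatorname{dist}^2_{\Lambda^{-1}}(z_k,\Omega).$$

The two methods coincide for $\rho=1$, so we omit that case.

**Theorem 3.2** *Let Assumptions A and B hold for sPGADM, with $\rho\ne1$. Set $\varepsilon=\theta\gamma_0^2$, where $\gamma_0^2=\gamma^2$ if the KKT point is unique and $\gamma_0^2=\gamma^2/(1+4\gamma^2)$ otherwise. Then, for all large $k$ and all $j\ge0$,*

$$\psi_{k+1}\le(1-\varepsilon)\psi_k,\qquad\|d_{k+j+1}\|_\Lambda^2\le3(1-\varepsilon)^j\|d_k\|^2 . \tag{11}$$

*The R-factors of $z_k$ and $\omega_k$ are at most $\sqrt{1-\varepsilon}$. For a unique KKT point, this bound is attained for every $\gamma\in(0,1)$.*

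*Proof* Let $\bar z_k$ be the projection of $z_k$ onto $\Omega$ in the norm $\|\cdot\|_{\Lambda^{-1}}$. Put

$$u=z_k-\bar z_k,\qquad p=z_{k+1}-\bar z_{k+1},\qquad t=\bar z_{k+1}-\bar z_k,\qquad v=p+t=u-\Lambda d_k .$$

Since the eigenvalues of $\Lambda$ lie in $\{\rho,1\}$,

$$\Gamma:=\theta(\Lambda\Theta)^{-1}=2\rho\Lambda^{-1}-\rho^2\Lambda^{-2}=(I-P)+\theta P\preceq I\preceq2\Lambda^{-1}.$$

Apply (10) with $d=d_k$ and $e=d_{k+1}$. By (5), the first bracket is nonnegative and $\langle e,v\rangle\ge\|e\|^2$. Assumption B then yields

$$(1-\varepsilon)\psi_k-V(v,d_{k+1})\ge2\varepsilon\big[\gamma^2\operatorname{dist}^2(z_{k+1},\Omega)-\gamma_0^2\|v\|_\Gamma^2\big]. \tag{12}$$

If $\Omega$ is a singleton, then $V(v,d_{k+1})=\psi_{k+1}$ and the right side is nonnegative.

In general, the projection property gives $\langle\Lambda^{-1}p,h-p\rangle\ge0$ for every $h\in z_{k+1}-\Omega$. Hence

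$$\|h\|^2\ge2\rho\langle\Lambda^{-1}p,h\rangle-\rho^2\|\Lambda^{-1}p\|^2\ge\|p\|_\Gamma^2,$$

so $\operatorname{dist}(z_{k+1},\Omega)\ge\|p\|_\Gamma$. The projection property with $h=v$ also gives $V(v,d_{k+1})\ge\psi_{k+1}+\varepsilon\|t\|^2_{\Lambda^{-1}}$. Inserting both estimates in (12), we obtain

$$(1-\varepsilon)\psi_k-\psi_{k+1}\ge2\varepsilon\big[\gamma^2\|p\|_\Gamma^2+\tfrac14\|t\|_\Gamma^2-\gamma_0^2\|p+t\|_\Gamma^2\big].$$

The bracket is nonnegative by the Cauchy–Schwarz inequality, since $\gamma_0^{-2}=\gamma^{-2}+4$. This proves the first part of (11).

Next, $2\|d_k\|^2\le2\langle d_k,u\rangle\le\|d_k\|_\Lambda^2+\|u\|^2_{\Lambda^{-1}}$. Together with Assumption B, this gives

$$(1-\varepsilon)\|d_k\|_\Lambda^2\le\psi_k\le\Big(\max\{1,\rho\}+\frac{\theta}{\min\{1,\rho\}}\Big)\|d_k\|^2\le3\|d_k\|^2 .$$

The second part of (11) follows. Summing the steps $\Lambda d_k$ gives the bound on the R-factors.

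For sharpness, take (8) with $n=1$, $S=Q=0$ and $L^2/(1+L^2)=\gamma^2$. Then $\langle Ez,z\rangle=\|Ez\|^2=\gamma^2\|z\|^2$, so $\|z_{k+1}\|^2=(1-\theta\gamma^2)\|z_k\|^2$. $\square$

## 4 Comparison of the local rates

### 4.1 Polyhedral problems

We now compare the methods on one and the same problem.

**Assumption C** The functions $f$ and $g$ are polyhedral, and $\bar\omega=(\bar x,\bar y;\bar\lambda)$ is a KKT point with $A^*\bar\lambda\in\operatorname{ri}\partial f(\bar x)$ and $B^*\bar\lambda\in\operatorname{ri}\partial g(\bar y)$.

Every solvable polyhedral problem has such a point, by the Goldman–Tucker theorem [20] applied to its linear programming formulation. In particular, the relative-interior conditions are automatic when the KKT point is unique.

Put $\bar z=M\bar\omega$, $K_f=\partial f(\bar x)-A^*\bar\lambda$ and $K_g=\partial g(\bar y)-B^*\bar\lambda$. Let $P_1$ and $P_2$ be the orthogonal projections onto

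$$\begin{aligned}
\mathcal V_1&=\{(Ax,S^{1/2}x,\eta):x\in K_f^\perp,\ \eta\in\operatorname{ran}T\},\\
\mathcal V_2&=\{(-By,\xi,T^{1/2}y):y\in K_g^\perp,\ \xi\in\operatorname{ran}S\},
\end{aligned}$$

and let $R_i=2P_i-I$.

**Lemma 4.1** *For small $h$ we have $E(\bar z+h)=E_0h$, where*

$$E_0=P_1-P_2R_1=\tfrac12(I-R_2R_1)=R_2(P_2-P_1). \tag{13}$$

*Moreover, for every $h$,*

$$\|P(I-P_2)h\|\le\|E_0h\| . \tag{14}$$

*Proof* For small $x$, the function $f(\bar x+x)-f(\bar x)-\langle A^*\bar\lambda,x\rangle$ equals the support function of $K_f$. Since $0\in\operatorname{ri}K_f$, the graph of its subdifferential coincides near the origin with $K_f^\perp\times\operatorname{span}K_f$. The same holds for $g$.

Write $h=(w,\xi,\eta)$, $\omega(\bar z+h)-\bar\omega=(x,y;\lambda)$ and $E(\bar z+h)=(r,a,b)$. Then $\lambda=w-Ax$ and $(r,a,b)=(Ax+By,\,\xi-S^{1/2}x,\,\eta-T^{1/2}y)$. By continuity, for small $h$ the conditions (4) become

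$$\begin{aligned}
x&\in K_f^\perp,&A^*\lambda+S^{1/2}a&\in\operatorname{span}K_f,\\
y&\in K_g^\perp,&B^*(\lambda-r)+T^{1/2}b&\in\operatorname{span}K_g .
\end{aligned} \tag{15}$$

These are the normal equations for

$$P_1h=(Ax,S^{1/2}x,\eta),\qquad P_2R_1h=(-By,\,2S^{1/2}x-\xi,\,T^{1/2}y). \tag{16}$$

Subtraction gives (13).

The second component of $(I-P_2)h$ vanishes. Its third component equals that of $(P_1-P_2)h$, a vector of norm $\|E_0h\|$. This proves (14). $\square$

By linearity, (15) and (16) extend to all complex $h$, with $(r,a,b)=E_0h$.

We exclude the trivial case $E_0=0$, in which both methods are stationary near $\bar z$. By (7), sequences starting close to $\bar z$ stay where $E$ is affine. We define $q_{\rm s}$ and $q_{\rm G}$ as the largest R-factors of such sequences. They are the largest moduli of the eigenvalues other than $1$ of $I-\Lambda E_0$ and $I-\rho E_0$, respectively.

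By (13), $E_0$ is normal and $E_0+E_0^*=2E_0^*E_0$. Hence on $\mathcal R=\operatorname{ran}E_0=(\ker E_0)^\perp$ its inverse is $I+N$, with $N$ skew-symmetric. From now on, $\gamma$ denotes the smallest positive singular value of $E_0$, so that

$$\gamma^{-2}=1+\|N\|^2 .$$

It is the sine of the Friedrichs angle between $\mathcal V_1$ and $\mathcal V_2$, and it does not depend on $\rho$.

Let $\Lambda_0$ be the compression of $\Lambda$ to $\mathcal R$, and put

$$\tilde N=\Lambda_0^{-1/2}N\Lambda_0^{-1/2},\qquad W=\Lambda_0^{-1}+\tilde N .$$

**Lemma 4.2** *The eigenvalues $\zeta\ne1$ of $I-\Lambda E_0$ are the numbers $1-1/\mu$, where $\mu$ is an eigenvalue of $W$. For each $\mu$ there is a complex unit vector $d$ with $E_0(\mu\Lambda d)=d$. With $\alpha=\|Pd\|^2$ and $m=\rho+(1-\rho)\alpha$, we have $\mu=(1+i\tau)/m$ for some real $\tau$ with $|\tau|\le\|N\|$, and*

$$1-|\zeta|^2=\frac{2\operatorname{Re}\mu-1}{|\mu|^2}=\frac{m(2-m)}{1+\tau^2}=\frac{1-(1-\rho)^2(1-\alpha)^2}{1+\tau^2}. \tag{17}$$

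*Proof* The operator $\Lambda E_0$ is similar to $E_0\Lambda$. The equation $E_0\Lambda d=d/\mu$ holds exactly when $d$ lies in the complexification of $\mathcal R$ and $(I+N)d=\mu\Lambda_0d$. This is the eigenvalue equation of $W$ for the vector $\Lambda_0^{1/2}d$.

Taking the inner product with $d$ gives $1+i\tau=\mu m$, where $i\tau=\langle Nd,d\rangle$. Formula (17) follows by substitution. $\square$

**Theorem 4.3** *Under Assumptions A and C, for every $\rho\in(0,2)$,*

$$q_{\rm s}\le q_{\rm G}=\sqrt{1-\rho(2-\rho)\gamma^2}. \tag{18}$$

*Moreover:*

(i) *The inequality is strict if $\rho\ne1$, $\gamma<1$, and $S$ or $T$ is positive definite.*

(ii) *If $S\succeq s\sigma A^*A$ and $T\succeq s\sigma B^*B$ for some $s>0$, then*

$$1-q_{\rm s}^2\ge\frac{s}{2s+1}\,\gamma^2\qquad\text{for all }\rho\in[1,2).$$

*Thus $q_{\rm s}$ stays away from $1$ as $\rho\to2$, whereas $q_{\rm G}\to1$.*

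*Proof* The eigenvalues of $I-\rho E_0$ on $\mathcal R$ are $1-\rho/(1+i\tau)$, where $i\tau$ runs over the spectrum of $N$. This gives the known formula for $q_{\rm G}$. In (17), the last numerator is at least $\theta$ and the denominator is at most $\gamma^{-2}$. This proves (18).

(i) We show that every $\zeta$ in Lemma 4.2 satisfies $1-|\zeta|^2>\theta\gamma^2$. This is clear from (17) if $\alpha>0$.

If $\alpha=0$, then $h=\mu\Lambda d=\mu\rho d$ satisfies $Ph=PE_0h=0$. In (16) we therefore have $\xi=S^{1/2}x=0$ and $\eta=T^{1/2}y=0$. If $S\succ0$, then $P_1h=0$ and $d=P_2h$. If $T\succ0$, then $P_2R_1h=0$ and $d=P_1h$.

In both cases $1/(\mu\rho)$ is a nonzero eigenvalue of a projection. Hence $\mu=1/\rho$, and $1-|\zeta|^2=\theta>\theta\gamma^2$.

(ii) Write $d=(r,a,b)$ and apply (15) to $h=\mu\Lambda d$. Here

$$\lambda=\mu\rho r-Ax,\qquad S^{1/2}x=(\mu-1)a,\qquad T^{1/2}y=(\mu-1)b .$$

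Pair the two vectors on the right of (15) with $x$ and $y$, respectively, and add. The result is

$$\mu\rho\|r\|^2=\langle Ax,r\rangle+\langle r,By\rangle-(\bar\mu-1)\alpha .$$

By hypothesis, $\|Ax\|+\|By\|\le|\mu-1|\sqrt{2\alpha/s}$. Also $|\mu-1|=|\zeta||\mu|\le|\mu|$. Since $\rho\ge1$, it follows that

$$\|r\|^2\le\sqrt{2\alpha/s}\,\|r\|+\alpha\le\tfrac12\|r\|^2+(1+1/s)\alpha .$$

As $\|r\|^2=1-\alpha$, we get $\alpha\ge s/(3s+2)$. The last numerator in (17) is therefore at least

$$1-(1-\alpha)^2\ge\frac{s(5s+4)}{(3s+2)^2}\ge\frac s{2s+1}.\qquad\square$$

### 4.2 The largest possible gain

Fix $\rho\ne1$, and let $\ell\ge1$ be an integer with $\operatorname{rank}S+\operatorname{rank}T\le\ell$. By (18),

$$\kappa=\frac{1-q_{\rm s}^2}{\theta\gamma^2}.$$

The operator $\Lambda_0$ has spectrum between $\rho$ and $1$, and $\Lambda_0-\rho I$ has rank at most $\ell$. So $\Lambda_0^{-1}=\rho^{-1}I+\delta C$, with $0\preceq C\preceq I$ and $\operatorname{tr}C\le\ell$.

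In an orthonormal basis that makes $W$ upper triangular, $\tilde N=i\operatorname{diag}(\operatorname{Im}\mu_j)+\delta C^\sharp$, where the $\mu_j$ are the eigenvalues of $W$. By Lemma 2.1(i), some eigenvalue $\mu$ therefore satisfies

$$|\operatorname{Im}\mu|\ge\|\tilde N\|-|\delta|\log_2(4\ell). \tag{19}$$

For lower bounds on $\kappa$ we use problem (8) with $Q=0$ and $L^{-1}=\sqrt\rho\,\Lambda_1^{1/2}X$, where $X$ is any invertible matrix. Then $f=g=0$, so Assumption C holds. By (9), $N=F^{-1}$, and hence

$$\|N\|=\sqrt\rho\,\|\Lambda_1^{1/2}X\|,\qquad W=\frac1\rho I+\begin{pmatrix}\delta S&X\\-X^\top&0\end{pmatrix}. \tag{20}$$

**Theorem 4.4** *Let $\rho\ne1$ and $\ell\ge1$.*

(i) *Under Assumptions A and C, if $\operatorname{rank}S+\operatorname{rank}T\le\ell$, then*

$$\kappa\le\frac1\theta\Big(1+\frac4{\sqrt\theta}+2|\delta|\log_2(4\ell)\Big)^2 .$$

(ii) *There is a problem with $f=g=0$, a unique KKT point, $\operatorname{rank}S=\ell$ and $T=0$, for which*

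$$q_{\rm s}=\frac{3|1-\rho|}{3+\rho},\qquad\kappa\ge\gamma^{-2}\ge1+\frac{(1-\rho)^2}{8\pi^2}\ln^2(\ell+1).$$

*Proof* (i) Take $\mu$ from (19). Since $\|N\|\le2\|\tilde N\|$,

$$\gamma^{-1}\le1+\|N\|\le1+2|\operatorname{Im}\mu|+2|\delta|\log_2(4\ell).$$

By (17),

$$(1-q_{\rm s}^2)|\mu|^2\le\frac{2-m}m=\frac{(2-m)^2}{m(2-m)}\le\frac4\theta .$$

Multiply the first estimate by $\sqrt{1-q_{\rm s}^2}\le1$ and use the second.

(ii) Take $Y$ from Lemma 2.1(ii), and put $S=Y+Y^\top$ and $X=\delta Y$ in (20). The characteristic polynomial of $W-\rho^{-1}I$ factorizes:

$$\det(\nu^2I-\nu\delta S+\delta^2YY^\top)=\det(\nu I-\delta Y)\det(\nu I-\delta Y^\top)=(\nu-\delta/4)^{4\ell}.$$

So every eigenvalue of $W$ equals $(3+\rho)/(4\rho)$, which gives the value of $q_{\rm s}$. In particular $q_{\rm s}\le|1-\rho|$, whence $\kappa\ge\gamma^{-2}=1+\|N\|^2$. Finally,

$$\|N\|^2\ge\rho\min\{1,\rho\}\,\delta^2\|Y\|^2\ge\tfrac12(1-\rho)^2\|Y\|^2,$$

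and Lemma 2.1(ii) completes the proof. $\square$

On the problems in (ii), the factor of sPGADM does not depend on $\ell$. The factor of GADMM is at least $\sqrt{1-\gamma^2}$ for every choice of its own relaxation factor, and so tends to $1$ as $\ell\to\infty$. This includes the unrelaxed semi-proximal ADMM.

The logarithm disappears when the problem is sufficiently ill-conditioned.

**Theorem 4.5** *Fix $\rho\ne1$. For any sequence of problems and proximal operators satisfying Assumptions A and C with $\gamma\ln(\ell+1)\to0$,*

$$\limsup\kappa\le\frac1{\min\{\rho,2-\rho\}}.$$

*Equality holds for a suitable sequence.*

*Proof* Here $\gamma\|N\|\to1$ and $\|\tilde N\|\ge\|N\|/2$. The eigenvalue in (19) therefore satisfies $|\mu|\ge(1-o(1))\|\tilde N\|\to\infty$. With its associated $d,\alpha,m$, formula (17) gives

$$1-q_{\rm s}^2\le(1+o(1))\,\frac{2/m-1}{\|\tilde N\|^2}. \tag{21}$$

*Case $\rho<1$.* The operator $E_0^*E_0=(P_1-P_2)^2$ commutes with $P_1$ and $P_2$. Its eigenspace for $\gamma^2<1$ is not contained in $\mathcal V_2$, since otherwise it would act there as the projection $I-P_1$. This eigenspace thus contains a unit vector $v\perp\mathcal V_2$, and (14) gives $\|Pv\|\le\gamma$.

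The vector $u=N^*v/\|N\|$ has unit length, and

$$\|N\|=\langle Nu,v\rangle\le\|\tilde N\|\,\|u\|_\Lambda\|v\|_\Lambda\le\|\tilde N\|\sqrt{\rho+\gamma^2}.$$

Since $m\ge\rho$, (21) yields $1-q_{\rm s}^2\le(2-\rho+o(1))\gamma^2$. Hence $\limsup\kappa\le1/\rho$.

*Case $\rho>1$.* Put $u=\Lambda d$, $u_1=P_2u$ and $u_2=u-u_1$. As $E_0u=d/\mu$, (14) gives $\|Pu_2\|\to0$. Therefore

$$\langle\Lambda^{-1}u_1,u_2\rangle=\delta\langle u_1,Pu_2\rangle\to0 .$$

By (13), $\langle d,R_2u\rangle=\mu\langle(P_2-P_1)u,u\rangle$. This number is bounded and is a real multiple of $\mu$. Since $\operatorname{Re}\mu/|\mu|\to0$, its real part tends to zero. That real part equals $\|u_1\|^2_{\Lambda^{-1}}-\|u_2\|^2_{\Lambda^{-1}}$. Consequently,

$$m=\|u\|^2_{\Lambda^{-1}}=2\|u_1\|^2_{\Lambda^{-1}}+o(1)\ge2\|Pu_1\|^2+o(1)=2\alpha+o(1).$$

Combined with $m=\rho-(\rho-1)\alpha$, this gives $2/m-1\le1/\rho+o(1)$. Since $\|\tilde N\|\ge\|N\|/\rho$, (21) yields $1-q_{\rm s}^2\le(\rho+o(1))\gamma^2$. Hence $\limsup\kappa\le1/(2-\rho)$.

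*Sharpness.* Let $n\ge2$, and let $J$ be the $n\times n$ matrix with all entries $1/n$. In (20), take $S=J$ if $\rho<1$ and $S=I-J$ if $\rho>1$. Let $s_n$ be the common diagonal entry of $S$. Take $X=t\operatorname{diag}(\beta_1,\dots,\beta_n)$ with distinct $\beta_j\in[1-1/n,1]$.

First-order perturbation of simple eigenvalues shows that, as $t\to\infty$, the eigenvalues of $W$ are

$$\pm it\beta_j+\frac1\rho+\frac{\delta s_n}2+O(1/t).$$

Also $\gamma^{-2}\ge t^2\rho\max\{1,\rho\}(1-1/n)^2$. By (17),

$$\liminf_{t\to\infty}\theta\kappa\ge\Big(\frac2\rho-1+\delta s_n\Big)\rho\max\{1,\rho\}\Big(1-\frac1n\Big)^2 .$$

As $n\to\infty$, the right side tends to $\max\{\rho,2-\rho\}$. A sufficiently fast growing sequence $t=t_n$ therefore gives equality, with $\gamma\ln(\ell+1)\to0$. $\square$

### 4.3 Quadratic problems

Without polyhedrality, both the ordering (18) and the bound in Theorem 4.4(i) fail. For problem (8) the iterations are linear, and $q_{\rm s},q_{\rm G}$ are their spectral radii.

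**Theorem 4.6** *Let $\rho\ne1$. There is a family of problems (8), with $n=2$ and $\operatorname{rank}S=1$, indexed by $t\downarrow0$, such that*

$$1-q_{\rm s}=O(t^2),\qquad1-q_{\rm G}\ge c_0t$$

*for some $c_0>0$. There is another such family with $q_{\rm s}$ and $q_{\rm G}$ interchanged.*

*Proof* Take $S=\operatorname{diag}(1,0)$, $Q=tQ_0$ and $L=tK^{1/2}$, where $K=\begin{pmatrix}2&1\\1&2\end{pmatrix}$ and $Q_0\succeq0$ has rank one. By (9), the iteration matrix is $I-t(Z+O(t))$, where

$$Z=\begin{pmatrix}D_1&0\\0&\rho I\end{pmatrix}\begin{pmatrix}Q_0&-K^{1/2}\\K^{1/2}&0\end{pmatrix}.$$

Here $D_1=\rho I$ for GADMM and $D_1=\Lambda_1=\operatorname{diag}(1,\rho)$ for sPGADM.

If $(x,v)$ is an eigenvector of $Z$ with eigenvalue $\nu$, then $x\neq0$ and

$$\operatorname{Re}\nu\,\big(\|x\|^2_{D_1^{-1}}+\rho^{-1}\|v\|^2\big)=\langle Q_0x,x\rangle\ge0 .$$

If $\operatorname{Re}\nu=0$, then $Q_0x=0$ and $\rho D_1Kx=-\nu^2x$. So, unless $\ker Q_0$ is an eigenline of $D_1K$, all eigenvalues of $Z$ have positive real part. The spectral radius of the iteration is then at most $1-c_0t$ for small $t$.

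Suppose instead that $\ker Q_0$ is an eigenline of $D_1K$, with eigenvalue $\beta>0$. Then $\pm i\sqrt{\rho\beta}$ are eigenvalues of $Z$. They are simple, because $Z$ is a real $4\times4$ matrix with positive trace. The iteration matrix therefore has an eigenvalue $1-it\sqrt{\rho\beta}+O(t^2)$, whose modulus is $1-O(t^2)$.

The eigenlines of $K$ are spanned by $(1,\pm1)$. Neither is an eigenline of $\Lambda_1K$, since $\rho\ne1$. The matrix $\Lambda_1K$ has real positive eigenvalues. Choosing $\ker Q_0$ to be one of its eigenlines gives the first family, and choosing an eigenline of $K$ gives the second. $\square$

## 5 Conclusions

GADMM and sPGADM iterate the same firmly nonexpansive operator, but sPGADM relaxes only part of its variables. Near a strictly complementary solution of a polyhedral problem, this partial relaxation is never slower than full relaxation. We determined the order of its largest advantage in terms of the proximal rank, and the exact constant in the ill-conditioned limit. For convex problems with an error bound and a unique KKT point, the two methods have the same worst-case factor, although individual quadratic programs can strongly favour either one.

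The comparisons in Section 4 are asymptotic. In particular, the iteration matrix in Theorem 4.4(ii) is not normal, and its rate may be visible only after a long transient. We have not compared the methods instance by instance at limits that fail strict complementarity. We also do not know whether the denominator $1+4\gamma^2$ in Theorem 3.2 can be removed.
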